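# Sharp Absolute Continuity Thresholds for Recursive Kernel Estimation With Long-Range Dependent Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Recursive kernel estimators for time series often obey the same limit theorems as they do for independent data. We determine when this agreement extends to the law of the infinite trajectory of the density estimator at a fixed point. Let the bandwidths be of order $n^{-\beta}$, $0<\beta<1$, and let the estimate be read at times spaced about $n^\alpha$ apart, $0\le\alpha\le1$. Consider stationary causal processes with a bounded conditional density, a marginal density bounded below near the point, and predictive dependence measure $\mathcal O(k^{-\gamma})$, $1/2<\gamma<1$. We prove that the law of the trajectory is absolutely continuous with respect to its law under independent sampling if**
$$\beta>\min\{1-\alpha(2\gamma-1),\ 2\gamma/(4\gamma-1)\}.$$
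**For every other $\beta$, some process in the class makes the two laws singular for the rectangular kernel. For long-memory Gaussian processes with positive power-law correlations and a spectral density bounded below, we find the exact boundary between equivalence and singularity for that kernel, at every point other than the mean.**

***Index Terms*—Absolute continuity; coupling; Kakutani dichotomy; kernel estimation; long-range dependence; Poisson approximation; recursive estimation.**

## I. INTRODUCTION

A recursive kernel estimator is revised as data arrive, so its output is an infinite random trajectory. Questions about its long-run behavior concern the law of this trajectory. For independent and identically distributed (i.i.d.) data they reduce to questions about sums of independent variables. For time series they have mostly been settled one at a time.

Recursive density estimation goes back to Wolverton and Wagner [21]. For mixing data, Robinson [17] and Masry [14] obtained the same normal limits as for i.i.d. data. Hart [8] called this effect of local smoothing *whitening by windowing*. Under long-range dependence it occurs only for small enough bandwidths; see Csörgő and Mielniczuk [5] and Wu and Mielniczuk [23].

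Huang, Chen and Wu [9] treated general nonlinear processes whose dependence measure, in the sense of Wu [22], decays like $k^{-\gamma}$. They proved that the i.i.d. central limit theorem and law of the iterated logarithm hold for bandwidths of order $n^{-\beta}$ with $\beta>2(1-\gamma)$. Limit theory for another online procedure under long memory was recently given by Lee, Zummo and Wu [13].

Here we ask when *every* almost sure property of the i.i.d. trajectory is shared by the dependent one. This is a question of absolute continuity, of the kind that Kakutani [11] settled for product measures. The answer depends on how often the estimate is read, and we find the exact threshold for the class of processes with predictive dependence measure $\mathcal O(k^{-\gamma})$.

If the estimate is read at geometrically spaced times, the threshold is $2(1-\gamma)$. Thus the sufficient condition of [9] marks a transition of the whole law. If the estimate is read after every observation, the threshold rises to $2\gamma/(4\gamma-1)$. Above the threshold there is a coupling with i.i.d. data under which the kernel sums between successive readings are eventually *identical*. For Gaussian processes we obtain a complete dichotomy, with a different boundary.

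The closest earlier comparison with independent data known to us is that of Neumann [15]. He coupled non-recursive density estimators for absolutely regular and for i.i.d. samples up to a small error. A small error does not give absolute continuity, and we assume no mixing condition.

Our main tool is a Poisson approximation in Hellinger distance that requires only predictive dependence. For $m$ observations and a window of width $b$, the compensator bounds of Brown [3] are in general of order $bm$, the expected number of visits to the window. Ours remains small when this number tends to infinity. Stein's method [1] can also give such bounds, but it usually relies on local dependence or on couplings with Palm distributions, which are not available here.

Section II gives the setting. Section III treats causal processes and Section IV treats Gaussian processes. All proofs are in the Appendix.

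We write $s_n\asymp t_n$ if $s_n/t_n$ is bounded away from zero and infinity. The positive constants $c,C$ may change from line to line, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The law of $X$ is $\mathcal L(X)$. We put $P\varphi=\int\varphi\,dP$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Absolute continuity, equivalence and singularity are denoted by $\ll$, $\sim$ and $\perp$.

## II. LOCAL RECORDS AND DEPENDENCE CONDITIONS

### A. Recursive Estimators and Their Records

Let $(X_i)$ be stationary with marginal density $f$. Let $Y_i=G(X_i,e_i)$, where $(e_i)$ is i.i.d. and independent of $(X_i)$. Fix a point $x$. For a bounded kernel $K$ supported in $[-1,1]$, put $K_i=K((x-X_i)/b_i)$ and $B_n=\sum_{i\le n}b_i$. The recursive density and regression estimators of [9] are
$$\tilde f_n=\frac1{B_n}\sum_{i\le n}K_i,\qquad \tilde g_n=\frac{\sum_{i\le n}Y_iK_i}{\sum_{i\le n}K_i}.$$

The estimates are read at deterministic *monitoring times* $0=n_0<n_1<\cdots$. We call the set of integers $I_k=(n_{k-1},n_k]$ the $k$th *batch*. Throughout,
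$$b_i\asymp i^{-\beta},\quad 0<\beta<1,\qquad n_{k+1}-n_k\asymp n_k^\alpha,\quad 0\le\alpha\le1. \tag{1}$$
Reading every estimate corresponds to $\alpha=0$, and $n_k=2^k$ corresponds to $\alpha=1$.

The *local record* of batch $k$ is the unordered collection
$$\Xi_k=\big\{\big((X_i-x)/b_i,\ e_i\big):\ i\in I_k,\ |X_i-x|\le b_i\big\},$$
viewed as a finite point measure. The sequence $(\Xi_k)$ determines the trajectory $(\tilde f_{n_k})$ for all kernels at once. If $b_i$ is constant on each batch, it also determines the pairs $(X_i,Y_i)$ in each window, and hence $(\tilde g_{n_k})$.

A star denotes the same object computed from an i.i.d. sequence $(X_i^*)$ with density $f$. We compare
$$P=\mathcal L\big((\Xi_k)_{k\ge1}\big)\quad\text{and}\quad Q=\mathcal L\big((\Xi_k^*)_{k\ge1}\big).$$

### B. Causal Processes, Predictive Dependence

Let $X_i=R(\mathcal F_i)$, where $\mathcal F_i=(\ldots,\varepsilon_{i-1},\varepsilon_i)$ and the $\varepsilon_i$ are i.i.d. Suppose that $X_i$ has conditional density $f_1(\cdot|\mathcal F_{i-1})$. With $\mathcal P_l=\mathbb E(\cdot|\mathcal F_l)-\mathbb E(\cdot|\mathcal F_{l-1})$, the predictive and functional dependence measures [9], [22] are
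$$\theta_k=\sup_y\|\mathcal P_0f_1(y|\mathcal F_{k-1})\|_2,\qquad \delta_k=\sup_y\|f_1(y|\mathcal F_{k-1})-f_1(y|\mathcal F'_{k-1})\|_2.$$
Here $\mathcal F'_{k-1}$ has $\varepsilon_0$ replaced by an independent copy. One has $\theta_k\le\delta_k$, and $\theta_k=0$ for $k\le0$. Our conditions are as follows.

**(C)** $f_1\le C$, and $f\ge c>0$ on a neighborhood of $x$.

**(D)** $\theta_k=\mathcal O(k^{-\gamma})$, where $1/2<\gamma<1$.

Neither density needs to be continuous.

## III. ABSOLUTE CONTINUITY FOR CAUSAL PROCESSES

### A. A Bound for One Batch

Let $\zeta_i$ be the unit mass at $(X_i-x)/b_i$ if $|X_i-x|\le b_i$, and the zero measure otherwise.

**Proposition 1.** *Assume (C) and (D). Let $I=\{n+1,\ldots,n+m\}$. Suppose that $b\le b_i\le C_0b$ for $i\in I$, and that these windows lie in the neighborhood in (C). Then*
$$\mathbb E H^2\Big(\mathcal L\Big(\sum_{i\in I}\zeta_i\,\Big|\,\mathcal F_n\Big),\ \mathcal L\Big(\sum_{i\in I}\zeta_i^*\Big)\Big)\le Cbm^{2-2\gamma}. \tag{2}$$
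*If the arrival times are retained, then*
$$\mathbb E H^2\big(\mathcal L((\zeta_i)_{i\in I}|\mathcal F_n),\ \mathcal L((\zeta_i^*)_{i\in I})\big)\le C(bm^{2-2\gamma}+b^2m^2). \tag{3}$$
*The constant $C$ does not depend on $n$, $m$ or $b$.*

### B. The Sharp Threshold

Define
$$\beta_*(\alpha,\gamma)=\min\Big\{1-\alpha(2\gamma-1),\ \frac{2\gamma}{4\gamma-1}\Big\}.$$

**Theorem 1.** *Assume (1), (C) and (D). If $\beta>\beta_*(\alpha,\gamma)$, then $P\ll Q$.*

**Theorem 2.** *Let $1/2<\gamma<1$, and let the bandwidths and monitoring times satisfy (1) with $\beta\le\beta_*(\alpha,\gamma)$. There is a stationary causal process satisfying (C), with $\delta_k=\mathcal O(k^{-\gamma})$ and a smooth, compactly supported marginal density, for which $P\perp Q$. For the rectangular kernel, the laws of $(\tilde f_{n_k})_{k\ge1}$ and $(\tilde f^*_{n_k})_{k\ge1}$ are already singular.*

The threshold is therefore the same whether the class is defined through $\theta_k$ or through $\delta_k$. Its extreme values are
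$$\beta_*(1,\gamma)=2(1-\gamma),\qquad \beta_*(0,\gamma)=\frac{2\gamma}{4\gamma-1}.$$
Since $\beta_*$ is continuous in $\gamma$, Theorem 1 is unaffected by a slowly varying factor in (D). It thus covers the long-range dependence condition of [9].

**Remark 1.** If $\sum_k\theta_k<\infty$, the proof of (2) works for every $\gamma\in(1/2,1)$. Under this short-range condition, (1) and (C), we get $P\ll Q$ whenever $\beta>1-\alpha$. We do not claim that this bound is sharp.

### C. Exact Coupling and Transfer of Limit Theorems

Under Theorem 1, any measurable property of the records that holds almost surely for i.i.d. data also holds almost surely for the time series. No moment condition on $Y_i$ is involved. The following corollary gives a pathwise form of this statement.

**Corollary 1.** *Assume (1), (C) and (D).*

*(i) If $\beta>\beta_*(\alpha,\gamma)$, the dependent and the i.i.d. data can be constructed on one probability space so that, almost surely, $\Xi_k=\Xi_k^*$ for all large $k$. In particular, $B_{n_k}(\tilde f_{n_k}-\tilde f^*_{n_k})$ is eventually constant, simultaneously for all kernels.*

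*(ii) If $\beta>2(1-\gamma)$, there are a coupling and a number $c>0$ such that, for each kernel and along all integers $n$,*
$$B_n(\tilde f_n-\tilde f_n^*)=\mathcal O_{a.s.}(B_n^{1/2-c}).$$

For the bandwidths (1), part (ii) reduces the central limit theorem and the law of the iterated logarithm for $\tilde f_n$ in [9] to their classical versions for independent summands. It needs only $\theta_k$, whereas the long-range results of [9] use $\delta_k$.

**Remark 2.** Our assumption on $(e_i)$ excludes the autoregression $Y_i=X_{i+1}$, and some such restriction is needed. In that model, two consecutive visits to the window make one response equal to another design point. This has probability zero for i.i.d. pairs.

## IV. A DICHOTOMY FOR GAUSSIAN PROCESSES

Theorem 2 describes the worst process in a class. For Gaussian processes we can decide each case individually. Put
$$\beta_G(\alpha,\gamma)=\max\Big\{2(1-\gamma),\ \frac{1+\alpha(3-4\gamma)}2\Big\}.$$

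**Theorem 3.** *Assume (1). Let $(X_i)$ be a stationary Gaussian process with standard normal marginals and a spectral density bounded away from zero. Suppose that, for some $\gamma\in(1/2,1)$, its correlations satisfy*
$$c(1+|k|)^{1-2\gamma}\le r(k)\le C(1+|k|)^{1-2\gamma}\quad\text{for all }k.$$

*(i) If $\beta>\beta_G(\alpha,\gamma)$, then $P\sim Q$.*

*(ii) If $\beta\le\beta_G(\alpha,\gamma)$ and $x\ne0$, then $P\perp Q$. For the rectangular kernel, the laws of $(\tilde f_{n_k})$ and $(\tilde f^*_{n_k})$ are already singular.*

When every estimate is read, the boundary is $\max\{2(1-\gamma),1/2\}$. Its form changes at $\gamma=3/4$, which corresponds to Hurst index $3/4$. The same index separates equivalence from singularity for the mixed fractional Brownian motion of Cheridito [4].

**Example 1.** The simulation study in [9] uses a Gaussian fractionally integrated process with $d=0.09$, so that $\gamma=0.91$, and takes $\beta=1/5$. At any $x\ne0$, Theorem 3 gives $P\sim Q$ if $\alpha>15/16$, and $P\perp Q$ otherwise.

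## APPENDIX

The marks $e_i$ are attached to the records by the same Markov kernel under $P$ and under $Q$, so we may omit them.

We use three elementary facts about the Hellinger distance. Let $P_1,P_2$ have densities $p_1,p_2$. By the Cauchy–Schwarz inequality, for $|\varphi|\le1$ and for square integrable $T$,
$$|P_1\varphi-P_2\varphi|\le 2H\,(P_2\varphi^2)^{1/2}+H^2, \tag{4}$$
$$(P_1T-P_2T)^2\le 2H^2\,(P_1T^2+P_2T^2). \tag{5}$$
For $\varphi=(p_1-p_2)/(p_1+p_2)$,
$$\max\{H^2,\ P_2\varphi^2\}\le\int\frac{(p_1-p_2)^2}{p_1+p_2}=P_1\varphi-P_2\varphi. \tag{6}$$

Let $\nu$ be the uniform probability on $[-1,1]$. We write $|\cdot|_\nu$ for the norm of $L^2(\nu)$ or $L^2(\nu^2)$, and $\langle\cdot,\cdot\rangle$ for the inner product. For a bounded function $\mu\ge0$, let $N_\mu$ be a Poisson process with intensity $\mu\,d\nu$, and let $\Pi_\mu$ be its law. The formula for the Hellinger affinity of Poisson laws gives
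$$H^2(\Pi_\mu,\Pi_\Lambda)\le\int(\mu-\Lambda)^2\Lambda^{-1}\,d\nu. \tag{7}$$

For a function $\varphi$ of finite point measures, let $\nabla_y\varphi$ be its increment when an atom is added at $y$. Put
$$U_\varphi(\xi,\mu)=\mathbb E\varphi(\xi+N_\mu),\qquad T_j(\xi,\mu)(y_1,\ldots,y_j)=\mathbb E\nabla_{y_1}\cdots\nabla_{y_j}\varphi(\xi+N_\mu).$$
The Fock space identity of Last and Penrose [12, Theorem 1.1] states that
$$U_\varphi^2+\sum_{j\ge1}\frac1{j!}\int T_j^2\,\mu^{\otimes j}\,d\nu^j=U_{\varphi^2}. \tag{8}$$

Let $L_\mu$ be the signed measure on configurations defined by $L_\mu\varphi=\int\nabla_y\varphi(0)\mu(y)\nu(dy)$. In the convolution algebra of finite signed measures, $\Pi_\mu=\exp(L_\mu)$. Hence the first two derivatives of $U_\varphi(\xi,\cdot)$ in a direction $d$ are $\langle T_1,d\rangle$ and $\langle T_2,d\otimes d\rangle$.

**Lemma 1.** *Let $|\varphi|\le1$, let $\lambda>0$, and let $\Lambda\ge2\lambda$ be a function. Suppose that $s:=|\mu-\Lambda|_\nu^2/\lambda\le1$. Then, for every $\xi$ and every bounded $d\ge-\mu$,*
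$$|T_2(\xi,\mu)|_\nu^2\le C\lambda^{-2}\{U_{\varphi^2}(\xi,\mu)+s\}, \tag{9}$$
$$|U_\varphi(\xi,\mu+d)-U_\varphi(\xi,\mu)-\langle T_1(\xi,\mu),d\rangle|\le C|d|_\nu^2/\lambda. \tag{10}$$

*Proof of Lemma 1.* The set $E=\{\mu<\lambda\}$ has $\nu(E)\le s/\lambda$, and $1\le\mu/\lambda+\mathbf 1_E$. Use this inequality in each variable. Apply (8) to $\varphi$ and to $\nabla_y\varphi$, and note that $|T_j|\le2^j$. Whatever the value of $s$, we obtain
$$|T_1|_\nu^2\le\frac{U_{\varphi^2}+4s}{\lambda},\qquad |T_2|_\nu^2\le\frac{2U_{\varphi^2}+8s+16s^2}{\lambda^2}.$$
This proves (9).

If $|d|_\nu^2\le\lambda$, the quantity $s$ is at most $4$ along the segment from $\mu$ to $\mu+d$, and Taylor's formula gives (10). Otherwise the left side of (10) is at most $2+C|d|_\nu/\sqrt\lambda\le C|d|_\nu^2/\lambda$. ◇

*Proof of Proposition 1.* We use Lindeberg's replacement method. The unobserved part of the batch is replaced by a Poisson process whose intensity is the current forecast of the remaining compensator. Bolthausen [2] used the remaining conditional variance in a similar way for the martingale central limit theorem.

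*Step 1: moment bounds.* Relabel $I$ as $\{1,\ldots,m\}$ and put $\eta^2=bm^{2-2\gamma}$, so that $b\le\eta^2$. Given $\mathcal F_{i-1}$, the measure $\zeta_i$ has intensity
$$a_i(y)=2b_if_1(x+b_iy|\mathcal F_{i-1})$$
with respect to $\nu$. We have $a_i\le Cb$ and $\bar a_i:=\mathbb Ea_i\ge cb$. Also $\mathbb E|\mathcal P_la_i|_\nu^2\le Cb^2\theta_{i-l}^2$.

The projections are orthogonal. Thus, for an interval $J\subset I$ of length $t$,
$$\mathbb E\Big|\sum_{i\in J}(a_i-\bar a_i)\Big|_\nu^2\le Cb^2\sum_{l\in\mathbf Z}(\theta_{l+1}+\cdots+\theta_{l+t})^2\le Cb^2t^{3-2\gamma}. \tag{11}$$
Let $S_t$ be the sum of the last $t$ terms $a_i-\bar a_i$. Splitting partial sums into dyadic intervals and using $\gamma<1$, we get
$$\Big\|\max_{t\le\min(2^p,m)}|S_t|_\nu\Big\|_2\le Cb\sum_{q=0}^p2^{(p-q)/2}2^{q(3/2-\gamma)}\le Cb2^{p(3/2-\gamma)}. \tag{12}$$
The same bound holds for sums of the first $t$ terms.

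Define
$$\xi_i=\sum_{j\le i}\zeta_j,\qquad \mu_i=\sum_{j>i}\mathbb E(a_j|\mathcal F_i),\qquad \Lambda_i=\sum_{j\ge i}\bar a_j,$$
where all indices run over $I$. Put $\mu_i'=\mu_{i-1}-a_i=\mathbb E(\mu_i|\mathcal F_{i-1})\ge0$, and let $t_i=m-i+1$. The forecast revision $d_i=\mu_i-\mu_i'=\sum_{j>i}\mathcal P_ia_j$ satisfies
$$\mathbb E(d_i|\mathcal F_{i-1})=0,\qquad \mathbb E|d_i|_\nu^2\le Cb^2t_i^{2-2\gamma}. \tag{13}$$
Condition (D) enters the proof of (2) only through (11) and (13). Both hold if $\sum_k\theta_k<\infty$, which justifies Remark 1.

Choose $\lambda_i=cbt_i$ so that $\Lambda_i\ge2\lambda_i$, and put $s_i=|\mu_i'-\Lambda_i|_\nu^2/\lambda_i$. Note that $\mu_i'-\Lambda_i=\mathbb E(S_{t_i}|\mathcal F_{i-1})-a_i$. On each range $2^{p-1}<t_i\le2^p$, apply Doob's inequality to the conditional expectations of the maximum in (12). Summing over $p$ gives
$$\mathbb E\max_is_i\le C\sum_{p:\,2^p\le2m}b2^{p(2-2\gamma)}\le C\eta^2. \tag{14}$$

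*Step 2: one replacement.* Let $\Omega_i=\{s_1,\ldots,s_i\le1\}$, an event determined by $\mathcal F_{i-1}$. Let $\sigma$ be the largest $i\le m$ for which $\Omega_i$ occurs, with $\sigma=0$ if there is none. Let $|\varphi|\le1$, where $\varphi$ may also depend on $\mathcal F_0$, and put
$$A_i(\varphi)=\mathbb EU_\varphi(\xi_{i\wedge\sigma},\mu_{i\wedge\sigma}).$$

Write $T_j=T_j(\xi_{i-1},\mu_i')$, which is also determined by $\mathcal F_{i-1}$. On $\Omega_i$, apply (10) at $(\xi_i,\mu_i')$. Since $\zeta_i$ has at most one atom,
$$U_\varphi(\xi_i,\mu_i)=U_\varphi(\xi_i,\mu_i')+\langle T_1,d_i\rangle+\int\langle T_2(y,\cdot),d_i\rangle\,\zeta_i(dy)+\mathcal O\big(|d_i|_\nu^2/\lambda_i\big).$$
Given $\mathcal F_{i-1}$, the first term on the right has mean $U_\varphi(\xi_{i-1},\mu_i')+\langle T_1,a_i\rangle$. By (10), this equals $U_\varphi(\xi_{i-1},\mu_{i-1})+\mathcal O(b^2/\lambda_i)$. The second term has conditional mean zero. The expectation of the third term over $\Omega_i$ is at most, in absolute value,
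$$\Big(\mathbb E\mathbf 1_{\Omega_i}\int|T_2(y,\cdot)|_\nu^2\,\zeta_i(dy)\Big)^{1/2}\big(\mathbb E|d_i|_\nu^2\big)^{1/2}\le C\big(b\,\mathbb E\mathbf 1_{\Omega_i}|T_2|_\nu^2\big)^{1/2}\,bt_i^{1-\gamma}.$$

A Poisson process with intensity $a_i$ is nonempty with probability at most $Cb$. Hence $U_{\varphi^2}(\xi_{i-1},\mu_i')\le U_{\varphi^2}(\xi_{i-1},\mu_{i-1})+Cb$. By (9) and (14),
$$\mathbb E\mathbf 1_{\Omega_i}|T_2|_\nu^2\le C\lambda_i^{-2}\{A_{i-1}(\varphi^2)+\eta^2\}.$$
Therefore
$$|A_i(\varphi)-A_{i-1}(\varphi)|\le Cbt_i^{1-2\gamma}+C\sqrt b\,t_i^{-\gamma}\{A_{i-1}(\varphi^2)+\eta^2\}^{1/2}. \tag{15}$$

*Step 3: summation.* Let $\Pi=\Pi_{\Lambda_1}$ and $v=\max\{\mathbb E\Pi\varphi^2,\ \max_iA_i(\varphi^2)\}$. By (7) and (11), $\mathbb EH^2(\Pi_{\mu_0},\Pi)\le C\eta^2$. Use (4) to compare $A_0(\varphi)$ with $\mathbb E\Pi\varphi$, and then sum (15). For every $i$ this gives
$$|A_i(\varphi)-\mathbb E\Pi\varphi|\le C\eta\sqrt v+C\eta^2.$$
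Since $\varphi^4\le\varphi^2$, the same bound holds with $\varphi^2$ on the left and the same $v$ on the right. It follows that $v\le2\mathbb E\Pi\varphi^2+C\eta^2$.

As $\mu_m=0$, (14) shows that $|A_m(\varphi)-\mathbb E\varphi(\xi_m)|\le2\mathbb P(\Omega_m^c)\le C\eta^2$. Thus
$$|\mathbb E\varphi(\xi_m)-\mathbb E\Pi\varphi|\le C\eta(\mathbb E\Pi\varphi^2)^{1/2}+C\eta^2.$$
Take for $\varphi$ a jointly measurable version of the function in (6), with $P_1=\mathcal L(\xi_m|\mathcal F_0)$ and $P_2=\Pi$. The left side $\Delta$ then satisfies $\Delta\le C\eta\sqrt\Delta+C\eta^2$. Hence $\mathbb EH^2(P_1,\Pi)\le\Delta\le C\eta^2$.

The i.i.d. sequence also satisfies (C) and (D), and it has the same $\Pi$. The triangle inequality proves (2).

*Step 4: arrival times.* Regard $(\zeta_i)_{i\in I}$ as a point process on $I\times[-1,1]$, with total count $N$. Given $\mathcal F_0$, its intensity is $\mathbb E(a_i|\mathcal F_0)$, and $\mathbb E\{N(N-1)|\mathcal F_0\}\le Cb^2m^2$.

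The one-point part of its conditional law is dominated by its mean measure. The difference has mass $\mathbb E(N\mathbf 1_{N\ge2}|\mathcal F_0)\le Cb^2m^2$. The same is true of the Poisson process with this intensity. So the two laws are within $Cb^2m^2$ in total variation, and therefore in $H^2$.

By (7), replacing the Poisson intensity by $(\bar a_i)$ costs, in expected squared distance, at most
$$\frac Cb\sum_{i=1}^m\mathbb E|\mathbb E(a_i|\mathcal F_0)-\bar a_i|_\nu^2\le Cb\sum_{i=1}^m\sum_{k\ge i}\theta_k^2\le Cbm^{2-2\gamma}.$$
Applying the same argument to the i.i.d. sequence proves (3). ◇

*Proof of Theorem 1.* We use the Kabanov–Liptser–Shiryaev criterion [19, Chapter VII, §6]. Suppose that the finite-dimensional laws of a sequence are absolutely continuous with respect to those of a product measure. Then its full law is absolutely continuous if the squared Hellinger distances between its successive conditional laws and the factors are almost surely summable.

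The first requirement holds because $(X_1,\ldots,X_n)$ has a density that vanishes almost everywhere outside $\{f>0\}^n$. For the second, $H^2$ is convex, so the bounds of Proposition 1 remain valid when we condition only on earlier records.

There are $\mathcal O(N^{1-\alpha})$ batches starting in $[N,2N)$. By (2), their total expected contribution is $\mathcal O(N^{1-\beta-\alpha(2\gamma-1)})$. This is summable over dyadic $N$ if $\beta>1-\alpha(2\gamma-1)$.

Now suppose that $\beta>2\gamma/(4\gamma-1)$. Divide time into intervals whose length near time $N$ is $m\asymp N^{\beta/(2\gamma)}$. The two terms in (3) then have the same order. The intervals starting in $[N,2N)$ contribute $\mathcal O(N^{1-2\beta+\beta/(2\gamma)})$, which is again summable. Thus $\mathcal L((\zeta_i)_{i\ge1})\ll\mathcal L((\zeta_i^*)_{i\ge1})$. The records are functions of this sequence, so $P\ll Q$. ◇

*Proof of Corollary 1.* (i) The tail $\sigma$-field is trivial under $Q$. Since $P\ll Q$, the two laws agree on it. By Goldstein's theorem [7], two random sequences with values in a Polish space whose laws agree on the tail $\sigma$-field have a coupling in which they are eventually equal. Extend this coupling to the data by sampling each data sequence conditionally on its records.

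(ii) Choose monitoring times with $\alpha<1$ and $\beta>1-\alpha(2\gamma-1)$, and apply (i). Consider a batch near time $n$, with length $m$ and bandwidths of order $b$. For each of the two data sequences, split the centered partial sums of $K_i$ within the batch into a martingale and a compensator, using that sequence's own filtration.

The martingale has bounded increments and predictable variance at most $Cbm$. By Freedman's inequality [6] and the Borel–Cantelli lemma, its maximum is $\mathcal O_{a.s.}((1+\sqrt{bm})\log n)$.

By (12), the squared maximum of the compensator, divided by $bm$, has mean at most $Cbm^{2-2\gamma}$. These means are summable over batches, so this maximum is $o_{a.s.}(\sqrt{bm})$. Since $bm\asymp n^{\alpha-\beta}$ and $B_n\asymp n^{1-\beta}$, the result follows. ◇

Both singularity proofs use the following construction. Let $n$ be a monitoring time and $M$ an integer with $cn^\alpha\le M\le n$. Starting at $n$, merge consecutive batches into *blocks*, closing each block as soon as its length reaches $M$. Stop with the block that contains $2n$. By (1), the block lengths lie between $M$ and $CM$, their number is of order $n/M$, and they are contained in $(n,C_1n]$. The number of visits to the window during a block is a function of the trajectory $(\tilde f_{n_k})$ for the rectangular kernel.

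For a sum $N=\sum\chi_i$ of indicators with means $\pi_i$, put $\lambda=\sum\pi_i$ and $\Psi_\lambda(N)=(N-\lambda)^2-N$. With $\bar\chi_i=\chi_i-\pi_i$,
$$\Psi_\lambda(N)=\sum_{i\ne j}\bar\chi_i\bar\chi_j-2\sum_i\pi_i\bar\chi_i-\sum_i\pi_i^2. \tag{16}$$
If the indicators are independent, this gives $\mathbb E\Psi_\lambda(N)^2\le C\lambda^2$. In general, dependence changes the mean of $\Psi_\lambda(N)$ by $\sum_{i\ne j}\operatorname{cov}(\chi_i,\chi_j)$.

*Proof of Theorem 2.* We may take $x=0$. In the process below, a visit to the window raises the chance of further visits for a long time. Visits are rare, so this has only a small effect on $\delta_k$.

*Step 1: construction.* Let $\kappa=\min\{1,(1-\beta)/(2\gamma-1)\}$. The assumption $\beta\le\beta_*$ implies
$$\kappa\ge\alpha,\qquad 1+\kappa\ge2\beta,\qquad \kappa(2\gamma-1)\le1-\beta. \tag{17}$$
Let $\varepsilon_i=(W_i,\tau_i,V_i)$ have independent components. Here $W_i$ has a smooth density $q$ supported in $[-1,1]$ with $q(0)>0$, the variable $\tau_i$ is a fair sign, and $V_i$ is uniform on $[0,1]$.

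For a large monitoring time $n$, form the blocks with $M=\lfloor n^\kappa/2\rfloor$. Put
$$h=\min_{n<i\le C_1n}b_i,\qquad D=(h/2,h],\qquad w=\mathbb P(W_0\in D)\asymp n^{-\beta},$$
$$A=\min\{1,\ (nM)^{-1/2}w^{-1}\},\qquad Z_i=A\sum_{k=1}^M\tau_{i-k}\mathbf 1\{W_{i-k}\in D\}.$$
By (17),
$$AMw\asymp(M/n)^{1/2},\qquad A\sqrt w\le CM^{-\gamma},\qquad \mathbb EZ_i^2\le(nw)^{-1}\to0. \tag{18}$$

Carry out this construction at large monitoring times $n^{(1)}<n^{(2)}<\cdots$, and use the subscript $s$ for the objects of scale $n^{(s)}$. Let these times grow so fast that
$$n^{(s+1)}>2C_1n^{(s)},\qquad \sup_{i>n^{(s+1)}}b_i<h_s/2,\qquad \sum_sn^{(s)}h_{s+1}<\infty. \tag{19}$$
The sets $D_s$ are then disjoint. Define $p_i(u)=(1+\sin Z_{s,i})/2$ if $u\in D_s$, and $p_i(u)=1/2$ if $u$ lies in no $D_s$. Set
$$X_i=\begin{cases}W_i,&\text{if }\tau_i=1\text{ and }V_i\le p_i(W_i),\\ W_i+3,&\text{otherwise.}\end{cases}$$
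This process is stationary and causal, with
$$f_1(y|\mathcal F_{i-1})=\tfrac12q(y)p_i(y)+q(y-3)\{1-\tfrac12p_i(y-3)\}.$$
By symmetry, $f(y)=q(y)/4+3q(y-3)/4$, so (C) holds. At most one scale is involved for each $y$. Hence (18) gives
$$\delta_k\le C\sup_{s:\,M_s\ge k}A_s\sqrt{w_s}\le Ck^{-\gamma}.$$

*Step 2: independent counts.* Keep only the odd-numbered blocks of each scale. For $i$ in such a block of scale $s$, let
$$\chi_i=\mathbf 1\big\{|W_i|\le b_i,\ \tau_i=1,\ 2V_i\le1+\mathbf 1\{W_i\in D_s\}\sin Z_{s,i}\big\}.$$
By (19), $\chi_i=\mathbf 1\{|X_i|\le b_i\}$ unless $W_i\in(0,h_{s+1}]$. Almost surely, this exception occurs only finitely often in total.

The sums $N_J=\sum_{i\in J}\chi_i$ over the retained blocks $J$ depend on disjoint sets of innovations, so they are independent. Dropping the subscript $s$, we have
$$\mathbb E(\chi_i|\mathcal F_{i-1})=\pi_i+\tfrac w4\sin Z_i,\qquad \pi_i=\mathbb P(|X_i|\le b_i)\asymp w. \tag{20}$$
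Thus $N_J$ has the same mean $\lambda\asymp Mw$ as the i.i.d. count $N_J^*$.

*Step 3: one block.* If $i-j>M$, then $\operatorname{cov}(\chi_j,\chi_i)=0$ by (20). If $1\le i-j\le M$, let $Z'$ be $Z_i$ with the term of index $j$ removed. Integrating over $\varepsilon_j$ and using the symmetry of $(Z_j,Z')$, we get
$$\operatorname{cov}(\chi_j,\chi_i)=\frac{w^2}{16}\mathbb E\{(1+\sin Z_j)\sin(A+Z')\}=\frac{w^2}{16}\{\sin A\ \mathbb E\cos Z'+\cos A\ \mathbb E(\sin Z_j\sin Z')\}.$$

Write $Z_j=O+O_1$ and $Z'=O+O_2$, where $O$ collects the common terms. These three variables are independent and symmetric. Therefore
$$\mathbb E(\sin Z_j\sin Z')=\mathbb E\sin^2O\ \mathbb E\cos O_1\ \mathbb E\cos O_2.$$
By (18), all the expected cosines exceed $1/2$. So the covariance is at least $cw^2A$, and (16) gives
$$\mathbb E\Psi_\lambda(N_J)-\mathbb E\Psi_\lambda(N_J^*)\ge cM^2w^2A\ge c\lambda(M/n)^{1/2}. \tag{21}$$

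We next show that $\mathbb E\Psi_\lambda(N_J)^2\le C\lambda^2$. By (20), the $r$th factorial moment of $N_J$ is at most $(C\lambda)^r$. If $\lambda\le1$, the claim follows from the identity $\Psi_\lambda(N)=N(N-1)-2\lambda N+\lambda^2$.

If $\lambda>1$, write $N_J-\lambda$ as a martingale plus $(w/4)\sum_{i\in J}\sin Z_i$. By Rosenthal's inequality, the martingale has $L^4$ norm at most $C\sqrt\lambda$, and $\|Z_i\|_4\le CA\sqrt\lambda$. Hence
$$\|N_J-\lambda\|_4\le C(1+AMw)\sqrt\lambda\le C\sqrt\lambda,$$
which proves the claim. Now (5) and (21) yield
$$H^2(\mathcal L(N_J),\mathcal L(N_J^*))\ge cM/n.$$

*Step 4: conclusion.* Each scale has at least $cn/M$ retained blocks, so the sum of these squared distances diverges. The product of the Hellinger affinities is then zero, even after finitely many factors are deleted. Consequently some tail event has probability one for $(N_J)$ and probability zero for $(N_J^*)$. The observed counts agree eventually with $(N_J)$, so the same event separates the two trajectories. ◇

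The Gaussian case needs a sharper Poisson approximation for independent variables. Its proof follows the Charlier expansion method of Shorgin [20] and Roos [18].

**Lemma 2.** *Let $\zeta_1,\ldots,\zeta_m$ be independent point measures, each with at most one atom and with intensity $a_i\le b$ relative to $\nu$. Put $\mu=\sum a_i$. Then $H^2(\mathcal L(\sum\zeta_i),\Pi_\mu)\le Cb^2$.*

*Proof of Lemma 2.* We may assume that $b$ is small. In the convolution algebra,
$$\mathcal L\Big(\sum\zeta_i\Big)=\Big\{\prod_i(1+L_{a_i})e^{-L_{a_i}}\Big\}\Pi_\mu.$$
Expand the product in braces. Its constant term is $1$ and it has no linear terms.

Put $\kappa_i=\int a_i^2\mu^{-1}d\nu$, so that $\sum\kappa_i\le b$. By (8), for bounded $\varphi$,
$$|(L_{a_{i_1}}\cdots L_{a_{i_j}}\Pi_\mu)\varphi|\le(j!\,\kappa_{i_1}\cdots\kappa_{i_j}\,\Pi_\mu\varphi^2)^{1/2}.$$
For $z\ge0$, the absolute values of the Taylor terms of $(1+z)e^{-z}$ sum to $2-(1-z)e^z\le e^{Cz^2}$. So the terms of degree $j$ contribute at most
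$$(j!\,\Pi_\mu\varphi^2)^{1/2}\inf_{t>0}t^{-j}e^{Cbt^2}\le(2eCb)^{j/2}(\Pi_\mu\varphi^2)^{1/2}.$$
Summing over $j\ge2$ gives $|\mathbb E\varphi(\sum\zeta_i)-\Pi_\mu\varphi|\le Cb(\Pi_\mu\varphi^2)^{1/2}$. Now apply (6). ◇

*Proof of Theorem 3.* The spectral density is bounded below. So there are $\sigma>0$ and a stationary Gaussian process $Z$ such that, given $Z$, the $X_i$ are independent $N(Z_i,\sigma^2)$. The covariance matrix $\mathsf R$ of $Z$ satisfies $0\le\mathsf R_{ij}\le r(i-j)$. Let $P_{>k}$ and $Q_{>k}$ be the laws of the records after batch $k$, and let $Q_{\le k}$ be the i.i.d. law of the first $k$ records.

*Part (i).* It suffices to show that $P_{>k}-Q_{>k}\to0$ in total variation. Indeed, by conditioning on $Z$, the $P$-law of the first $k$ records given the later ones is equivalent to $Q_{\le k}$. Suppose that an event is null under one of $P$ and $Q$. The set of later records for which its section has positive $Q_{\le k}$-measure is then null under the same law. So the probability of the event under the other law is at most the total variation distance between $P_{>k}$ and $Q_{>k}$.

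Given $Z$, the intensity of $\zeta_i$ is $a_i(y)=2b_i\phi_\sigma(x+b_iy-Z_i)\le Cb_i$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Since $2\beta>1+\alpha(3-4\gamma)\ge1-\alpha$, we have $\sum_kb_{n_k}^2<\infty$. By Lemma 2, we may replace the late records by conditionally Poisson processes under $P$, and by Poisson processes under $Q$. The resulting error tends to zero.

Consider any finite set of batches after time $n$. Let $Z'$ be an independent copy of $Z$. For fixed $y$, write
$$g_i(Z_i)=a_i(y)-\mathbb Ea_i(y),\qquad \Gamma_k(Z)=\sum_{i\in I_k}g_i(Z_i),\qquad \Lambda_k=\sum_{i\in I_k}\mathbb Ea_i(y)\asymp\sum_{i\in I_k}b_i,$$
$$F_y=\sum_k\Gamma_k(Z)\Gamma_k(Z')/\Lambda_k.$$
The likelihood ratio of the two Poisson models has second moment $\mathbb E\exp\int F_y\,\nu(dy)$, which is at most $\sup_y\mathbb Ee^{F_y}$. We show that this bound tends to $1$ as $n\to\infty$, uniformly in the finite set.

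Write $Z=\mathsf R^{1/2}\omega$ and $Z'=\mathsf R^{1/2}\omega'$ on the relevant coordinates, with $\omega,\omega'$ standard Gaussian. The Maurey–Pisier inequality [16] states that $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{\pi^2|\nabla F|^2/8}$ for a smooth function $F$ of a standard Gaussian vector. Apply it given $Z'$, noting that $\mathbb E(F_y|Z')=0$. This yields
$$\mathbb Ee^{F_y}\le\mathbb Ee^{2V^2},\qquad V=|\mathsf R^{1/2}v|,\qquad v_i=g_i'(Z_i)\Gamma_k(Z')/\Lambda_k\quad(i\in I_k).$$

Let $\mathsf B=\operatorname{diag}(b_i)$, and let $\rho$ be the operator norm of $\mathsf B^{1/2}\mathsf R\mathsf B^{1/2}$. The functions $g_i,g_i',g_i''$ are bounded by $Cb_i$. For increments of the arguments, Jensen's inequality within each batch gives
$$\sum_i(\Delta v_i)^2/b_i\le C\sum_ib_i\{(\Delta Z_i)^2+(\Delta Z_i')^2\}\le C\rho(|\Delta\omega|^2+|\Delta\omega'|^2).$$
Since $|\mathsf R^{1/2}\Delta v|^2\le\rho\sum_i(\Delta v_i)^2/b_i$, the function $V$ is $C\rho$-Lipschitz in $(\omega,\omega')$.

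Gaussian interpolation gives $|\operatorname{cov}(g_i(Z_i),g_j(Z_j))|\le Cb_ib_jr(i-j)$. Hence $\mathbb EV^2\le CS$, where
$$S=\sum_{k,l}\frac1{\Lambda_k\Lambda_l}\Big(\sum_{i\in I_k,\,j\in I_l}b_ib_jr(i-j)\Big)^2.$$
By Gaussian concentration, $\mathbb Ee^{2V^2}\to1$ provided that $\rho\to0$ and $S\to0$.

To verify these two limits, group the batches according to the dyadic interval $[N,2N)$ in which they start. Consider two groups with $N\le N'$.

Suppose first that $N'/N$ exceeds a large constant. The corresponding submatrix of $\mathsf B^{1/2}\mathsf R\mathsf B^{1/2}$ has Hilbert–Schmidt norm at most $C(NN')^{(1-\beta)/2}N'^{\,1-2\gamma}$. Its contribution to $S$ is at most a constant times the square of this bound. The sum of these bounds over $N$ is $\mathcal O(N'^{\,2-2\gamma-\beta})$.

Suppose next that $N'\asymp N$. Bounding row and column sums shows that the submatrix has operator norm $\mathcal O(N^{2-2\gamma-\beta})$. With $m=N^\alpha$, its contribution to $S$ is at most
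$$C\frac Nm N^{-2\beta}m^{4-4\gamma}\sum_{1\le d\le CN/m}d^{2-4\gamma}\le CN^{-2\beta}\big(N^{1+\alpha(3-4\gamma)}+N^{4-4\gamma}\big)\log N.$$
All these bounds are summable over the dyadic scales when $\beta>\beta_G$. This proves (i).

*Part (ii).* A stationary Gaussian process whose spectral density has an integrable logarithm has trivial tail $\sigma$-fields [10]. So the tail of the sequence of batch counts is trivial under both $P$ and $Q$. If the two laws of the counts were not singular, they would agree on this tail. By the reverse martingale theorem, the Hellinger distance between the laws of the counts after time $n$ would then tend to zero. We show that it does not.

Form the blocks with $M=n$ if $\beta\le2-2\gamma$, and with $M=1+\lceil n^\alpha\rceil$ otherwise. In the second case $\alpha<1$ and $2\beta\le1+\alpha(3-4\gamma)$. Put
$$b=n^{-\beta},\qquad \ell=n/M,\qquad \lambda=bM,\qquad u=bM^{2-2\gamma},\qquad u_0=bn^{2-2\gamma}.$$
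In the first case $\ell=1$ and $u=u_0\ge1$. In the second case $u\le u_0\le1$ and $\ell u^2\ge c$. So in both cases
$$1+u+uu_0\le C\ell u^2. \tag{22}$$

Let $\chi_i=\mathbf 1\{|X_i-x|\le b_i\}$, $N_J=\sum_{i\in J}\chi_i$ and $\lambda_J=\mathbb EN_J$. Define $T=\sum_J\Psi_{\lambda_J}(N_J)$, where the sum is over all the blocks.

At the point $(x,x)$, the logarithmic derivative of the standard bivariate normal density with respect to the correlation $r$ is
$$\frac r{1-r^2}+\frac{x^2}{(1+r)^2}.$$
This is bounded away from zero for $0\le r\le1-\sigma^2$, since $x\ne0$. By continuity, $\operatorname{cov}(\chi_i,\chi_j)\ge cb^2r(i-j)$ for $i\ne j$ and large $n$. By (16),
$$\Delta:=PT-QT\ge c\ell b^2M^{3-2\gamma}=c\ell\lambda u,\qquad \operatorname{var}_QT\le C\ell\lambda^2.$$

To bound the variance under $P$, put $\pi_i(Z_i)=\mathbb E(\chi_i|Z)$ and $\Gamma_J=\sum_{i\in J}\pi_i(Z_i)-\lambda_J$. Both $\pi_i$ and its derivative are bounded by $Cb$. The Gaussian Poincaré inequality gives $\mathbb E\Gamma_J^2\le Cb^2M^{3-2\gamma}=C\lambda u$. We have
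$$\Psi_{\lambda_J}(N_J)=\Psi_{\lambda_J+\Gamma_J}(N_J)+2\Gamma_J(N_J-\lambda_J-\Gamma_J)+\Gamma_J^2.$$
Applying (16) conditionally on $Z$, we obtain
$$\mathbb E\operatorname{var}(T|Z)\le C\ell\lambda^2(1+u),\qquad \mathbb E(T|Z)=\sum_J\Gamma_J^2-\sum_i\pi_i(Z_i)^2.$$

For $i\in J$, the derivative of $\mathbb E(T|Z)$ in $Z_i$ is at most $Cb(|\Gamma_J|+b)$ in absolute value. Since $b^2\le\lambda u$, the Poincaré inequality gives
$$\operatorname{var}\mathbb E(T|Z)\le Cb^2\lambda u\,n^{3-2\gamma}=C\ell\lambda^2uu_0.$$
By (22), both $\operatorname{var}_PT$ and $\operatorname{var}_QT$ are at most $C\Delta^2$. Inequality (5), applied to $T-QT$, shows that the Hellinger distance stays bounded away from zero. This proves (ii). ◇
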